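\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newcommand{\R}{{\mathbb R}}
\renewcommand{\L}{\Lambda}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\med}{med}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{basicass}{Basic Assumptions}
\newtheorem*{condSo}{Condition (S$_\omega$)}
\newtheorem*{condH}{Growth Condition (H$_\omega$)}
\newtheorem*{condR}{Growth Condition (R)}
\newtheorem*{condSr}{Condition (S$^\rho$)}
\numberwithin{equation}{section}

\begin{document}
\title{Uniform boundedness of optimal controls beyond Lipschitz dependence on time:\\ sharp Osgood and Dini conditions}
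\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Bolza problem
\[\min\int_t^T\L(s,y(s),u(s))\,ds+g(y(T)),\qquad y'=b(y)u,\quad y(t)=x,\]
with a conical control set, an arbitrary state constraint, and a Lagrangian that is merely Borel in $(y,u)$. Bettiol and Mariconda proved that the optimal controls are uniformly bounded under a slow growth condition, provided that $|\partial_s\L|\le\kappa\L+A|u|+\gamma(s)$. We show that the right-hand side may be multiplied by a nondecreasing function $\omega$ of the energy. When the energy tends to infinity with $|u|$, the admissible functions are exactly those that satisfy Osgood's condition $\int^{\infty}dr/\omega(r)=+\infty$. For Lagrangians with $p$-growth this allows $|\partial_s\L|$ to be of order $\L^2\log\L$ instead of $\L$. Coefficients of bounded variation in time are covered, and extended valued Lagrangians need not be lower semicontinuous. In this generality the Lipschitz modulus in time cannot be replaced by any weaker modulus. Under a doubling condition on the energy along rays, however, the uniform bound holds for every modulus $\rho$ with $\int_0\sqrt{\rho(h)}\,dh/h<+\infty$, and this is sharp as well. For instance, for $\L=a(s,y)|u|-\sqrt{|u|}$ the least H\"older exponent of $a$ in $s$ that guarantees bounded optimal controls is $1/2$. We deduce the local Lipschitz continuity of the value function.
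\end{abstract}

\section{Introduction}
Whether the minimizers of a one-dimensional variational problem are Lipschitz depends to a large extent on how the Lagrangian $\L(s,y,u)$ varies with the time $s$.

When $\L$ is autonomous, a growth condition in $u$ is enough. This was proved by Clarke -- Vinter \cite{CV} under Tonelli's hypotheses, by Ambrosio -- Ascenzi -- Buttazzo \cite{AAB} and Dal Maso -- Frankowska \cite{DMF} for discontinuous Lagrangians, and by Cellina \cite{Cellina} and Mariconda -- Treu \cite{MT} under growths slower than superlinear. When $\L$ depends on time, the examples of Ball -- Mizel \cite{BallMizel} show that something more is needed. If no regularity in the state $y$ is available, the standard hypothesis is Condition (S), which for smooth data reads
\begin{equation}\label{eq:Sintro}
|\partial_s\L|\le\kappa\L+A|u|+\gamma(s),\qquad\gamma\in L^1 .
\end{equation}
The following results are the closest to ours.
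\begin{itemize}
\item Clarke \cite{Clarke93} combined (S) with a slow growth condition, called (H), to obtain the existence of Lipschitz minimizers of convex problems. Bettiol -- Mariconda \cite{BM1,BM2} derived from (S) a Du Bois-Reymond condition for Borel Lagrangians. They used it in \cite[Theorem 4.1]{BM} to show that (S) and (H) bound the optimal controls uniformly with respect to the initial data. Mariconda \cite{M} constructed equi-Lipschitz minimizing sequences, again under (S), for Lagrangians that are radially convex or differentiable in $u$.
\item Palladino -- Vinter \cite[Proposition 4.1]{PV} proved Lipschitz regularity when $\L$ has bounded variation in time along the minimizer, uniformly for $u\in\R^n$. Their Lagrangians are superlinear, convex in $u$ and locally Lipschitz in $(y,u)$.
\item For elliptic scalar Lagrangians that are H\"older continuous in all the variables, Sychev \cite{Sychev} proved Tonelli's partial regularity. Gratwick -- Preiss \cite{GP} and Gratwick \cite{Gratwick} showed that continuity alone does not suffice.
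\end{itemize}
Condition (S) is restrictive in two ways. It limits the size of $\partial_s\L$, and so excludes smooth Lagrangians such as $|u|^{p(s,y)}$ or $\exp(a(s,y)|u|^2)$. It also requires Lipschitz continuity in time, and so excludes $a(s,y)|u|^2$ with a H\"older coefficient. We determine how far each restriction can be relaxed for the control problem considered in \cite{BM}.

Our main result, Theorem~\ref{th:main}, concerns the size. Let $E=u\cdot\nabla_u\L-\L$ be the energy. Roughly speaking, we replace \eqref{eq:Sintro} with
\[|\partial_s\L|\le\omega(E)\,\big(\kappa\L+A|u|+\gamma\big),\]
where $\omega$ is nondecreasing, $\gamma$ may be a measure, and a difference quotient stands in for $E$. The gap between slow and fast controls required by (H) is now measured with $dr/\omega(r)$. For constant $\omega$ we recover \cite[Theorem 4.1]{BM}, with the same bound and without its lower semicontinuity assumption. If $\L$ is locally bounded and the energy tends to infinity with $|u|$, every $\omega$ that satisfies Osgood's condition is allowed, and no other.

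Integral conditions of this kind go back to Osgood, Bernstein and Nagumo. Clarke's generalized Tonelli -- Morrey condition \cite{Clarke05} is a related hypothesis on the state variable. The difficulty here is that $\partial_s\L$ is not known to be integrable along the minimizer, so the Du Bois-Reymond condition of \cite{BM1,BM2} is not available. Nor is there a partial regularity theorem to start from. We compare the minimizer directly with its reparametrizations, a technique used in \cite{AAB,DMF,Cellina,M}. The new step is to slow down \emph{every} point whose energy lies above a barrier, so that the time dependence of $\L$ is only tested below the barrier.

Our second result, Theorem~\ref{th:dini}, concerns the modulus of continuity. It needs a further hypothesis: for \emph{any} modulus weaker than the Lipschitz one, there is a convex Lagrangian of quadratic growth with an unbounded optimal control. We assume that the energy is continuous and doubling along rays and dominates a power of $\L$. Then a modulus whose square root is Dini suffices, with no convexity and no continuity in $y$. The same condition on the modulus appears in the gradient continuity theorem of Baroni -- Kuusi -- Mingione \cite{BKM} for multiple integrals with $p$-growth.

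Section~\ref{sect:sharp} contains the examples that prove sharpness. Section~\ref{sect:value} gives the application to the value function.

\section{Preliminaries}
\subsection{Basic setting and notation}
For $t_0\le t<T$ and $x\in\R^n$, the \textbf{optimal control problem} is
\begin{equation}\min J_t(y,u):=\int_t^T\L(s,y(s),u(s))\,ds+g(y(T))\tag{P$_{t,x}$}\end{equation}
among the pairs $(y,u)$, with $u$ measurable, such that
\begin{equation}\tag{D}\begin{cases}
y\in W^{1,1}([t,T];\R^n),\quad y(t)=x,\quad y([t,T])\subset\mathcal S,\\
y'=b(y)u\ \text{ and }\ u\in\mathcal U\ \text{ a.e. in }[t,T].
\end{cases}\end{equation}

\begin{basicass} As in \cite{BM}, we suppose the following.
\begin{itemize}
\item $\L:[t_0,T]\times\R^n\times\R^m\to\R\cup\{+\infty\}$ is Lebesgue--Borel measurable. The set $\Dom(\L)$ where it is finite is star-shaped in $u$: with $(s,y,u)$ it contains $(s,y,ru)$ for $0<r\le1$.
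\item $b$ is a Borel, matrix valued function with $|b(y)|\le\theta(1+|y|)$.
\item $\mathcal S\subset\R^n$ is arbitrary, and $\mathcal U\subset\R^m$ satisfies $r\,\mathcal U\subset\mathcal U$ for all $r>0$.
\item $g:\R^n\to\R\cup\{+\infty\}$ is finite somewhere.
\item There are $\alpha>0$ and $d\ge0$ with $\L(s,y,u)\ge\alpha|u|-d$ for a.e. $s$, all $y$ and all $u\in\mathcal U$. We set $\hL:=\L+d+1$, so that $\hL\ge1+\alpha|u|$.
\end{itemize}
\end{basicass}

A pair is \textbf{admissible} if it satisfies (D) and has finite cost. An admissible pair $(y_*,u_*)$ is a \textbf{weak optimal pair of radius} $\varepsilon>0$ if it minimizes $J_t$ among the admissible pairs with $\|y-y_*\|_1+\|y'-y_*'\|_1\le\varepsilon$.

We fix $\delta\in[t_0,T[$, $x_*\in\R^n$, $\delta_*\ge0$ and $B\ge0$. Let $\mathcal O_\varepsilon$ be the family of the weak optimal pairs of radius $\varepsilon$ for which
\[t\in[t_0,\delta],\qquad|x-x_*|\le\delta_*,\qquad\int_t^T\L(s,y_*,u_*)\,ds\le B,\]
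and let $\mathcal O:=\bigcup_{\varepsilon>0}\mathcal O_\varepsilon$. Set
\[R:=\frac{B+d(T-t_0)}{\alpha},\qquad c:=\frac{B+d(T-\delta)}{\alpha(T-\delta)},\qquad K:=(1+|x_*|+\delta_*)\exp(\theta R).\]
For a pair in $\mathcal O$, the lower bound on $\L$ shows that $\|u_*\|_1\le R$ and that the mean of $|u_*|$ is at most $c$. With Gronwall's lemma we get
\begin{equation}\label{eq:apriori}
\|y_*\|_\infty\le K,\qquad\{s:|u_*(s)|\le c\}\text{ is non negligible}.
\end{equation}
Our hypotheses will therefore concern only the set
\[Q:=\{(s,y,u)\in\Dom(\L):\ |y|\le K,\ u\in\mathcal U\}.\]
A property holds ``on $Q$'' if it holds at all the points of $Q$ with $s$ outside a fixed negligible set. For a function $h$ on $Q$ we write $h_*(s):=h(s,y_*(s),u_*(s))$. The Lebesgue measure of a set $I$ is $|I|$.

\subsection{Subgradients and energies}
For $(s,y,u)\in Q$ and $0<\mu\ne1$ consider the quotient
\[q(\mu):=\frac{\L(s,y,u)-\mu\L(s,y,u/\mu)}{\mu-1}.\]
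The \textbf{lower}, \textbf{upper} and \textbf{coarse energies} at $(s,y,u)$ are
\[E^-:=\sup_{\mu>1}q(\mu),\qquad E^+:=\inf_{0<\mu<1}q(\mu),\qquad\E:=\sup_{\mu\ge2}q(\mu).\]
The Basic Assumptions give $-\infty<\E\le\L+2d$ on $Q$, and clearly $\E\le E^-$. Let $\mathcal P(s,y,u)$ be the convex subdifferential of $0<\mu\mapsto\mu\L(s,y,u/\mu)$ at $\mu=1$. For $P\in\R$,
\begin{equation}\label{eq:subdiff}
P\in\mathcal P(s,y,u)\iff E^-\le-P\le E^+ .
\end{equation}
For instance, if $\L=|u|^p$ with $p>1$, then $E^\pm=(p-1)|u|^p$ and $\E=(1-2^{1-p})|u|^p$.

\subsection{Condition (S$_\omega$)}
A \textbf{weight} is a continuous nondecreasing function $\omega:\R\to\,]0,+\infty[$ that is constant on $]-\infty,d+1]$. The last requirement is a normalization, obtained by passing to $\max\{\omega,\omega(d+1)\}$. An \textbf{Osgood weight} is one that satisfies
\[\int_0^{+\infty}\frac{dr}{\omega(r)}=+\infty .\]

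\begin{condSo}
There are $\kappa,A\ge0$, a bounded measurable function $\gamma$, a finite Borel measure $\beta\ge0$ on $[t_0,T]$ and a nonincreasing $\varepsilon_*:\R\to\,]0,+\infty[$ with the following properties. On $Q$ we have $k:=\kappa\L+A|u|+\gamma(s)\ge0$ and
\begin{equation}\label{eq:So}
\L(s',y,u)\le\L(s,y,u)+\omega(\E)\Big\{k\,|s'-s|+\beta\big([s\wedge s',s\vee s']\big)\Big\}
\end{equation}
for all $s'\in[t_0,T]$ with $|s'-s|\le\varepsilon_*(\E)$, where $\E$ and $k$ are evaluated at $(s,y,u)$. Moreover, either $\beta$ has no atoms or $\omega$ is constant.
\end{condSo}

An unbounded integrable coefficient is accounted for by $\beta$.

Condition (S) of \cite{BM} asks for $\kappa,A\ge0$, $\gamma\in L^1$ and a constant $\varepsilon_*>0$ such that, for a.e. $s$, the function $\L(\cdot,y,u)$ is Lipschitz of rank $\kappa\L(s,y,u)+A|u|+\gamma(s)$ on $[s-\varepsilon_*,s+\varepsilon_*]\cap[t_0,T]$, where it is finite.

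\begin{remark}\label{rem:domain}
For extended valued $\L$ we read (S) as including the requirement that $\Dom(\L)$ does not depend on $s$. Without it the conclusion of \cite[Theorem 4.1]{BM} can fail. On $[0,1]$, take $b\equiv1$, let $\L=u^2$ if $u=0$ or $y=s^{2/3}$, and let $\L=+\infty$ otherwise. Let $g(1)=0$ and $g=2$ elsewhere. The optimal trajectory from $(0,0)$ is then $y_*=s^{2/3}$.
\end{remark}

\begin{proposition}[\textbf{(S) implies (S$_\omega$)}]\label{prop:S}
Assume (S) and let $\lambda>1$. Then (S$_\omega$) holds with $\omega\equiv\lambda$, $\beta=0$, the same $\kappa$ and $A$, and $\gamma$ replaced by $\min\{\gamma^+,N\}$ for some $N\ge0$.
\end{proposition}
\begin{proof}
Take $0<h\le\varepsilon_*/2$ with $1-\kappa h\ge1/\lambda$. Choose finitely many times $s_j$ at which (S) holds, so that every $s$ is within distance $h$ of one of them, and let $N:=\max_j\gamma^+(s_j)$. If $|s-s_j|\le h$, then $k_j:=\kappa\L(s_j,y,u)+A|u|+\gamma(s_j)\ge0$ is a Lipschitz rank of $\L(\cdot,y,u)$ on $[s-h,s+h]\cap[t_0,T]$. Hence $k_j\le\kappa(\L(s,y,u)+hk_j)+A|u|+N$, and so
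\[k_j\le\lambda\big(\kappa\L(s,y,u)+A|u|+N\big).\]
This gives \eqref{eq:So} for $|s'-s|\le h$ when $\gamma(s)>N$. When $\gamma(s)\le N$ we use (S) at $s$ itself.
\end{proof}

\subsection{Changes of time}
All our competitors come from the following standard construction.

\begin{lemma}[\textbf{Reparametrization}]\label{lem:rep}
Let $(y_*,u_*)$ be admissible and let $\mu>0$ be integrable with $\int_t^T(\mu-1)\,d\tau=0$. Set $\varphi(\tau):=t+\int_t^\tau\mu$, $\psi:=\varphi^{-1}$, $y:=y_*\circ\psi$ and $u:=(u_*/\mu)\circ\psi$. Then $(y,u)$ satisfies (D), and $J_t(y,u)-J_t(y_*,u_*)$ equals
\[\Delta(\mu):=\int_t^T\Big\{\mu\L\Big(\varphi,y_*,\frac{u_*}{\mu}\Big)-\L(\tau,y_*,u_*)\Big\}\,d\tau .\]
Moreover, $y\to y_*$ in $W^{1,1}$ as $\|\mu-1\|_1\to0$. If $\mu=1$ outside an interval $I$, then $\|y'-y_*'\|_1\le2\int_I|y_*'|$.
\end{lemma}
\begin{proof}
Since $\varphi'>0$ a.e., $\psi$ is absolutely continuous and $\psi'=1/(\mu\circ\psi)$. As $\psi$ is monotone, $y$ is absolutely continuous and $y'=(y_*'\circ\psi)\psi'=b(y)u$. The arcs $y$ and $y_*$ have the same image and the same endpoints, and $\mathcal U$ is a cone. The formula for the cost follows from the substitution $s=\varphi(\tau)$.

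The map $h\mapsto(h\circ\psi)\psi'$ is an isometry of $L^1$. Since $\|\psi'-1\|_1=\|\mu-1\|_1$, the image of $h$ tends to $h$ in $L^1$ when $h$ is continuous, and by density for every $h\in L^1$. We apply this to $h=y_*'$. Finally, if $\mu=1$ outside $I$, then $y=y_*$ outside $I$ and $\int_I|y'|=\int_I|y_*'|$.
\end{proof}

Given the pair $(y_*,u_*)$, we write
\[f(\tau,\mu):=\mu\L\big(\tau,y_*(\tau),u_*(\tau)/\mu\big),\qquad\mu>0,\]
and often omit $\tau$. The function $f$ is Lebesgue--Borel measurable, and $f(\mu)\ge-d\mu$. We shall use the projection and selection theorems \cite[Theorems III.22 and III.23]{CaVa}: a Lebesgue--Borel measurable subset of $[t,T]\times\R$ has a Lebesgue measurable projection on $[t,T]$, and it contains the graph of a measurable function defined on that projection. In particular $E^\pm_*$ are measurable, and so is $\E(\tau,y_*,u_*/\mu)$ for measurable $\mu$, on the set where $f(\mu)$ is finite.

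\section{Growth conditions}
\subsection{Growth Condition (H$_\omega$)}
Assume (S$_\omega$) and set
\[\Phi(B):=\kappa B+AR+\|\gamma\|_1+\beta([t_0,T]).\]
To each pair in $\mathcal O$ we associate the positive measure $\beta_*$ on $[t,T]$ given by
\begin{equation}\label{eq:betastar}
\beta_*(I):=\int_Ik_*\,ds+\beta(I);\qquad\text{then }\ \beta_*([t,T])\le\Phi(B).
\end{equation}
Let $D$ be a subset of $Q$ at each point of which $\L(s,y,ru)<+\infty$ for some $r>1$. Thus $E^+<+\infty$ in $D$. If $\L$ is real valued we take $D=Q$.

\begin{condH}
There is $\overline\nu>0$ such that
\begin{align*}
\underline e&:=\sup\{-P:\ P\in\mathcal P(s,y,u),\ (s,y,u)\in D,\ |u|\le c\},\\
\overline e&:=\inf\{-P:\ P\in\mathcal P(s,y,u),\ (s,y,u)\in Q,\ |u|\ge\overline\nu\}
\end{align*}
satisfy $\underline e<\overline e$ and
\[\int_{\underline e}^{\overline e}\frac{dr}{\omega(r)}>\Phi(B).\]
\end{condH}

For $\omega\equiv1$ this is the inequality $\overline e-\underline e>\Phi(B)$ of \cite{Clarke93,BM}. Condition (G), which originates in Cellina -- Treu -- Zagatti \cite{CTZ}, reads on $Q$ as follows:
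\begin{equation}\overline e\to+\infty\quad\text{as }\ \overline\nu\to+\infty.\tag{G}\end{equation}

\begin{proposition}[\textbf{(G) implies (H$_\omega$) for Osgood weights}]\label{prop:G}
Let $\L$ be real valued and bounded on bounded sets. If $\L$ satisfies (G), and (S$_\omega$) for an Osgood weight, then it satisfies (H$_\omega$).
\end{proposition}
\begin{proof}
We have $E^+\le q(1/2)=\L(s,y,2u)-2\L(s,y,u)$, so $\underline e<+\infty$ by \eqref{eq:subdiff}. The integral in (H$_\omega$) therefore tends to $+\infty$ with $\overline\nu$.
\end{proof}

\subsection{Growth Condition (R) and Condition (S$^\rho$)}
The next two conditions are used only for Theorem~\ref{th:dini}.

\begin{condR}
$\L$ is real valued and, on $Q$, the map $0<r\mapsto\L(s,y,ru)$ is of class $C^1$. There is $M\ge1$ such that the shifted energy
\[W(s,y,u):=\frac{d}{dr}\L(s,y,ru)\Big|_{r=1}-\L(s,y,u)+M\]
satisfies, on $Q$,
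\begin{equation}\label{eq:R}
W\ge\hL^{1/M},\qquad W(s,y,ru)\le r^MW(s,y,u)\quad\text{for all }r\ge1 .
\end{equation}
\end{condR}

A \textbf{modulus} is a continuous, concave, nondecreasing function $\rho$ on $[0,+\infty[$ with $\rho(0)=0$.

\begin{condSr}
There is $\varepsilon_*>0$ such that, on $Q$ and for $s'\in[t_0,T]$ with $|s'-s|\le\varepsilon_*$,
\[\L(s',y,u)\le\L(s,y,u)+W(s,y,u)\,\rho\big(\hL(s,y,u)\,|s'-s|\big).\]
\end{condSr}

\begin{example}\label{ex:R}
Let $a$ and $a_1$ be bounded Borel functions of $(s,y,u/|u|)$, with $\inf a>0$ and $a_1\ge0$. Their continuity in $s$ is meant to be uniform in the other variables. Let $0<\sigma\le1$. The following Lagrangians satisfy (R) for large $M$. In general they are neither convex in $u$ nor continuous in $(y,u)$.
\begin{enumerate}
\item $\L=a|u|^p$ with $p>1$. Here $W=M+(p-1)a|u|^p$. If $a$ has modulus $\rho$ in $s$, then (S$^{C\rho}$) holds for some constant $C$.
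\item $\L=a|u|-|u|^\lambda$ with $0<\lambda<1$. Here $W=M+(1-\lambda)|u|^\lambda$. If $a$ is $\sigma$-H\"older in $s$ and $\sigma\ge1-\lambda$, then $|u|\le CW\hL^\sigma$, so (S$^\rho$) holds with $\rho(h)=C'h^\sigma$.
\item $\L=a|u|^p+a_1|u|^{p_1}$ with $1<p\le p_1\le p(1+\sigma)$, where $a$ and $a_1$ are $\sigma$-H\"older in $s$. Now $|u|^p+|u|^{p_1}\le CW\hL^\sigma$, and again $\rho(h)=C'h^\sigma$. This range of exponents is the one-dimensional case of the threshold of Esposito -- Leonetti -- Mingione \cite{ELM}.
\end{enumerate}
\end{example}

\section{Uniform regularity for optimal pairs}
\subsection{Regularity under Condition (S$_\omega$)}

\begin{theorem}[\textbf{Uniform boundedness of the optimal controls}]\label{th:main}
Assume (S$_\omega$) and (H$_\omega$). If $\L$ is real valued, then every $(y_*,u_*)\in\mathcal O$ satisfies
\[\|u_*\|_\infty\le\overline\nu,\qquad\|y_*'\|_\infty\le\theta(1+K)\overline\nu .\]
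If $\L$ is extended valued, the same bounds hold for every pair in $\mathcal O$ such that
\begin{equation}\label{eq:N}
\{s:\ |u_*(s)|\le c,\ (s,y_*(s),u_*(s))\in D\}\quad\text{is non negligible}.
\end{equation}
\end{theorem}

\begin{remark}[\textbf{Comparison with \cite{BM}}]
Theorem~\ref{th:main} contains \cite[Theorem 4.1]{BM}, read as in Remark~\ref{rem:domain}. For $\eta>0$, let $D_\eta$ be the set of the points of $Q$ at distance at least $\eta$ from the complement of $\Dom(\L)$, for any of the three distances used there. The growth condition of \cite{BM} gives one value of $\overline\nu$ such that $\overline e-\underline e>\Phi(B)$ for all the choices $D=D_\eta$. Assumption b) of that theorem, that $\Dom(\L)$ is open along rays, makes these choices legitimate. Assumption c) says that $(s,y_*,u_*)\in\bigcup_\eta D_\eta$ a.e., so by \eqref{eq:apriori} each pair satisfies \eqref{eq:N} for some $\eta$. For this $\eta$, Proposition~\ref{prop:S} with $\lambda$ close to $1$ yields (S$_\omega$) and (H$_\omega$) with the same $\overline\nu$. Assumption a), lower semicontinuity, is not needed.
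\end{remark}

The following inequality takes the place of the Du Bois-Reymond condition. It does not use (H$_\omega$).

\begin{proposition}[\textbf{Oscillation of the energy}]\label{prop:key}
Assume (S$_\omega$) and let $(y_*,u_*)\in\mathcal O$. Let $I=[\sigma_0,\sigma_1]\subset[t,T]$ and let $e_0<e_1$ be real numbers. If the sets $S_0:=I\cap\{E^+_*<e_0\}$ and $F_0:=I\cap\{E^-_*>e_1\}$ are both non negligible, then
\[\int_{e_0}^{e_1}\frac{dr}{\omega(r)}\le\beta_*(I).\]
\end{proposition}
\begin{proof}
Suppose that the integral exceeds $\lambda\beta_*(I)$ for some $\lambda>1$. We shall find functions $\mu$ with $\Delta(\mu)<0$ and $\|\mu-1\|_1$ arbitrarily small. By Lemma~\ref{lem:rep}, this contradicts weak optimality.

Let $\sigma$ split $S_0$ into two parts of equal measure. The set $F_0$ has positive measure on at least one side of $\sigma$. Both \eqref{eq:So} and the class of changes of time are invariant under time reversal. After shrinking the two sets we may thus assume that $S_0\subset[\sigma_0,\sigma[$ and $F_0\subset\,]\sigma,\sigma_1]$.

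Define the barrier $e:I\to[e_0,e_1[$ by
\[\int_{e_0}^{e(\tau)}\frac{dr}{\omega(r)}=\lambda\beta_*([\sigma_0,\tau]).\]
Since $\beta$ has no atoms or $\omega$ is constant, the function $\omega\circ e$ is continuous. For the same reason the chain rule applies, and gives
\begin{equation}\label{eq:barrier}
de=\lambda\,\omega(e)\,d\beta_*\qquad\text{as measures on }]\sigma_0,\sigma_1].
\end{equation}
Set $\widehat e:=\max\{e,d+1\}$, so that $\omega(\widehat e)=\omega(e)$.

\medskip\noindent\emph{Step 1: slowing down. There is an integrable $\overline\mu\ge1$ on $I$, with $\overline\mu>1$ on a non negligible set $F\subset F_0$, such that a.e. in $I$}
\begin{equation}\label{eq:slow}
f(\overline\mu)-f(1)\le e\,(1-\overline\mu),\qquad\E(\tau,y_*,u_*/\overline\mu)\le\widehat e .
\end{equation}
On $F_0$ select a measurable $\mu_1>1$ with $f(\mu_1)-f(1)\le e_1(1-\mu_1)$. Keep it on a non negligible set $F$ where it is bounded, and set $\mu_1:=1$ on $I\setminus F$. Then $f(\mu_1)-f(1)\le e\,(1-\mu_1)$ on $I$. Consider the set
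\[\Gamma(\tau):=\{\mu\ge\mu_1:\ f(\mu)+\widehat e\mu\le f(\mu_1)+\widehat e\mu_1\},\]
which contains $\mu_1$. Each of its elements satisfies $\mu\le f(\mu)+\widehat e\mu\le\L_*+C$, with $C$ independent of $\tau$. Hence $\sup\Gamma$ is integrable. Select a measurable $\overline\mu\in\Gamma$ with $\overline\mu>\frac12\sup\Gamma$.

The first inequality in \eqref{eq:slow} holds because $f(\overline\mu)-f(\mu_1)\le-e\,(\overline\mu-\mu_1)$. If the second one failed, there would be $r\ge2$ with $f(\overline\mu)-f(r\overline\mu)>\widehat e\,\overline\mu(r-1)$. Then $r\overline\mu\in\Gamma$, which contradicts $2\overline\mu>\sup\Gamma$.

\medskip\noindent\emph{Step 2: speeding up. There are $\eta>0$, a non negligible set $S\subset S_0$ and a measurable $\mu_0:S\to\,]0,1[$ such that}
\begin{equation}\label{eq:fast}
\mu_0\L(s',y_*,u_*/\mu_0)-f(1)\le(e_0-\eta)(1-\mu_0)\quad\text{for }\tau\in S,\ |s'-\tau|\le\eta .
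\end{equation}
On $S_0$ select $\mu_0\in\,]0,1[$ with $f(\mu_0)-f(1)<e_0(1-\mu_0)$. Evaluate $\E$ and $k$ at the point $(\tau,y_*,u_*/\mu_0)$ of $Q$, where both are finite. If $\tau$ is not an atom of $\beta$, then for large $j\in\mathbb N$ we have $\varepsilon_*(\E)\ge1/j$ and
\[f(\mu_0)-f(1)+\mu_0\,\omega(\E)\Big\{\frac kj+\beta\Big(\Big[\tau-\frac1j,\tau+\frac1j\Big]\Big)\Big\}\le\Big(e_0-\frac1j\Big)(1-\mu_0).\]
So for some $j$ these two inequalities hold on a non negligible measurable set $S$. Now \eqref{eq:So} gives \eqref{eq:fast} with $\eta=1/j$.

\medskip\noindent\emph{Step 3: the competitor.}
Let $\tau_0\in S$ be a Lebesgue point of the function equal to $\mu_0$ on $S$ and to $\overline\mu$ on $I\setminus S$. Take
\[0<h<\min\big\{\sigma-\tau_0,\ \eta,\ \varepsilon_*(\max\{e_1,d+1\})\big\}.\]
Let $\mu:=\mu_0$ on $S_h:=S\cap[\tau_0,\tau_0+h]$ and $\mu:=\overline\mu$ elsewhere in $I$. For $\tau\ge\tau_0$, the time saved up to $\tau$ is
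\[z(\tau):=\int_{\tau_0}^\tau(1-\mu).\]
We have $z\le h$, and the right derivative of $z$ at $\tau_0$ is $1-\mu_0(\tau_0)>0$. For small $h$ we also have $z(\sigma_1)\le h-\int_F(\overline\mu-1)<0$. Hence $z$ has a first zero $\tau_1>\tau_0$.

Redefine $\mu:=1$ outside $J:=[\tau_0,\tau_1]$. Then Lemma~\ref{lem:rep} applies, and on $J$ we have $\varphi=\tau-z$ with $0\le z\le h$. Moreover
\begin{equation}\label{eq:zeta}
\zeta:=\int_{J\cap S_h}(1-\mu)=\int_{J\setminus S_h}(\mu-1)\in\,]0,h],\qquad\|\mu-1\|_1=2\zeta .
\end{equation}

\medskip\noindent\emph{Step 4: the cost.}
Below, $C$ denotes constants independent of $h$. On $J\setminus S_h$, the first inequality in \eqref{eq:slow} and the boundedness of $\gamma$ give
\[\mu\,k(\tau,y_*,u_*/\mu)=\kappa f(\mu)+A|u_*|+\gamma\mu\le k_*+C(\mu-1).\]
We apply \eqref{eq:So} at $(\tau,y_*,u_*/\mu)$, where $\omega(\E)\le\omega(e)$ by \eqref{eq:slow}. On $J\setminus S_h$ the integrand of $\Delta(\mu)$ is then at most
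\[e\,z'+\omega(e)\big\{k_*z+\mu\,\beta([\varphi(\tau),\tau])\big\}+Ch(\mu-1).\]
On $J\cap S_h$ it is at most $e\,z'-\eta(1-\mu)$, by \eqref{eq:fast}. Since the term in braces is nonnegative,
\begin{equation}\label{eq:cost}
\Delta(\mu)\le\int_Je\,z'\,d\tau+\int_J\omega(e)\big\{k_*z+\mu\,\beta([\varphi(\tau),\tau])\big\}\,d\tau-(\eta-Ch)\zeta .
\end{equation}
As $z$ vanishes at the endpoints of $J$, an integration by parts and \eqref{eq:barrier} show that the first integral equals $-\lambda\int_Jz\,\omega(e)\,d\beta_*$.

For the second integral, note that $\varphi(\tau)\le r\le\tau$ if and only if $r\le\tau\le\psi(r)$. For $r\in J$ we have
\[\psi(r)-r=z(\psi(r))\le h,\qquad\int_r^{\psi(r)}\mu\,d\tau=r-\varphi(r)=z(r).\]
The function $\omega\circ e$ is positive and continuous on $I$. For small $h$ we thus have $\omega(e(\tau))\le\lambda\,\omega(e(r))$ whenever $|\tau-r|\le h$. By Fubini's theorem,
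\[\int_J\omega(e)\,\mu\,\beta([\varphi(\tau),\tau])\,d\tau=\int_J\int_r^{\psi(r)}\omega(e)\,\mu\,d\tau\,d\beta(r)\le\lambda\int_Jz\,\omega(e)\,d\beta .\]
The two integrals in \eqref{eq:cost} therefore have a nonpositive sum, and $\Delta(\mu)\le-(\eta-Ch)\zeta<0$ for small $h$. In view of \eqref{eq:zeta}, this is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In the real valued case \eqref{eq:N} follows from \eqref{eq:apriori}, so the two cases can be treated together.

\noindent\emph{Claim: $E^-_*\le E^+_*$ a.e.} Otherwise there are rationals $e_0<e_1$ such that the set $\{E^+_*<e_0\}\cap\{E^-_*>e_1\}$ is non negligible. Take a density point $\tau$ of this set that is not an atom of $\beta$. Proposition~\ref{prop:key} applies to $I=[\tau-h,\tau+h]$ for all small $h$, whereas $\beta_*(I)\to0$ as $h\to0$. This is a contradiction.

At almost every point of the set in \eqref{eq:N} we now have $-\infty<E^-_*\le E^+_*<+\infty$. There $-E^+_*\in\mathcal P(s,y_*,u_*)$ by \eqref{eq:subdiff}. Hence $\{E^+_*\le\underline e\}$ is non negligible.

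Suppose that $\{|u_*|\ge\overline\nu\}$ is non negligible. At almost each of its points, either $E^-_*=+\infty$ or $-E^-_*\in\mathcal P(s,y_*,u_*)$. In both cases $E^-_*\ge\overline e$. By (H$_\omega$) there are real numbers $\underline e<e_0<e_1<\overline e$ with $\int_{e_0}^{e_1}dr/\omega(r)>\Phi(B)$. By \eqref{eq:betastar}, this contradicts Proposition~\ref{prop:key} on $[t,T]$. Thus $\|u_*\|_\infty\le\overline\nu$, and the bound on $y_*'=b(y_*)u_*$ follows from \eqref{eq:apriori}.
\end{proof}

Under power growth the hypotheses can be checked on $\partial_s\L$ alone.

\begin{corollary}[\textbf{Lagrangians with power growth}]\label{cor:power}
Let $\L$ be real valued, bounded on bounded sets and absolutely continuous in $s$. Assume that $|u|^p\le C\hL$ in $Q$ for some $p>1$. Set $\vartheta:=1$ if also $\hL\le C(1+|u|^p)$ in $Q$, and $\vartheta:=1-1/p$ otherwise. Suppose that for all $|y|\le K$ and $u\in\mathcal U$,
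\[|\partial_s\L|\le\big(\hL+\gamma_0(s)\big)\,\omega_0\big(\hL^\vartheta\big)\quad\text{for a.e. }s,\]
where $0\le\gamma_0\in L^1$ and $\omega_0$ is an Osgood weight. Then the controls of the pairs in $\mathcal O$ are uniformly bounded.
\end{corollary}
\begin{proof}
For $0<r\le1/2$ we have
\[\E\ge q(1/r)=\frac{r\hL(s,y,u)-\hL(s,y,ru)}{1-r}+d+1\ge r\hL(s,y,u)-2\hL(s,y,ru).\]
If $\vartheta<1$, take $r=1/(2+|u|)$. If $\vartheta=1$, take a fixed $r$ with $2C^2r^p\le r/2$. In both cases we obtain $\hL^\vartheta\le C_1(\E+C_1)$ for some $C_1>0$. Since $\E\le E^-$, Condition (G) holds.

Where $\E\le e$, the control $u$ is bounded in terms of $e$. The corresponding functions $\L(\cdot,y,u)$ satisfy $|\partial_s\L|\le C(e)(1+\gamma_0)$, so they are equicontinuous. Hence there is a positive nonincreasing $\varepsilon_*$ such that $\hL(s',y,u)\le2\hL(s,y,u)$ for $|s'-s|\le\varepsilon_*(\E)$. Integrating the bound on $\partial_s\L$ between $s$ and $s'$, we get \eqref{eq:So} with $k=\hL$, $\beta=\gamma_0\,ds$ and the Osgood weight
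\[\omega(r)=2\,\omega_0\big(2C_1(\max\{r,d+1\}+C_1)\big).\]
Proposition~\ref{prop:G} and Theorem~\ref{th:main} give the conclusion.
\end{proof}

\begin{example}
The bound $|\partial_s\L|\le C\hL^{2-1/p}\log(1+\hL)$ is enough under $p$-coercivity, and $|\partial_s\L|\le C\hL^2\log(1+\hL)$ is enough under two-sided $p$-growth. In particular Corollary~\ref{cor:power} applies to
\[\L=h(y,u)\,|u|^{1+a(s,y)}\qquad\text{and}\qquad\L=h(y,u)\exp\big(a(s,y)|u|^2\big).\]
Here $h$ and $a$ are Borel functions that lie between two positive constants, and $a$ is Lipschitz in $s$ uniformly in $y$. Condition (S) fails for both Lagrangians unless $a$ is independent of $s$.
\end{example}

\subsection{Regularity under Condition (S$^\rho$)}

\begin{theorem}[\textbf{H\"older and Dini dependence on time}]\label{th:dini}
Assume (R) and (S$^\rho$) for a modulus such that
\begin{equation}\label{eq:dini}
\int_0^1\frac{\sqrt{\rho(h)}}{h}\,dh<+\infty .
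\end{equation}
Then, for each $\varepsilon>0$, the pairs in $\mathcal O_\varepsilon$ have uniformly bounded controls and equi-Lipschitz trajectories.
\end{theorem}

\begin{remark}
Every pair in $\mathcal O$ thus has a bounded control, and the bound is uniform among the global minimizers. It depends only on $\varepsilon$, $M$, $\rho$, $\varepsilon_*$ and the constants of \S\,2.1. Theorem~\ref{th:dini} does not contain Theorem~\ref{th:main}, which needs no radial regularity and whose bound is independent of the radius.
\end{remark}

Fix a pair in $\mathcal O_\varepsilon$. For an interval $I\subset[t,T]$ set $\ell(I):=\int_I\hL_*\,ds\ge|I|$. We have $\int_I|y_*'|\le\theta(1+K)\ell(I)/\alpha$. By Lemma~\ref{lem:rep} there is $\ell_0\in\,]0,\varepsilon_*]$, independent of the pair, such that
\begin{equation}\label{eq:localmin}
\Delta(\mu)\ge0\quad\text{whenever $\mu=1$ outside an interval $I$ with $\ell(I)\le\ell_0$}.
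\end{equation}
The definition of $W$ gives
\begin{equation}\label{eq:fprime}
\partial_\mu f(\tau,\mu)=M-W(\tau,y_*,u_*/\mu).
\end{equation}
Set $\underline w:=M+d+1$ and $C_0:=8\cdot4^{M^2}$.

\begin{lemma}[\textbf{Two levels of the energy}]\label{lem:levels}
Assume (R) and (S$^\rho$). Let $\ell(I)\le\ell_0$, $w\ge\underline w$ and $0<\xi\le1$. Suppose that the sets $I\cap\{W_*\le w\}$ and $I\cap\{W_*\ge(1+\xi)^{3M}w\}$ both have measure at least $|I|/4>0$. Then
\[\xi^2\le C_0\,\rho\big(\min\{\ell(I),\,C_0w^M|I|\}\big).\]
\end{lemma}
\begin{proof}
Write $w_i:=(1+\xi)^{iM}w$ for $i=1,2,3$. Choose $S\subset I\cap\{W_*\le w\}$ with $|S|=|I|/4$, and set $\mu:=1/(1+\xi)$ on $S$. On $I\setminus S$ let $\mu$ be the least number $r\ge1$ with $W(\tau,y_*,u_*/r)\le w_2$. This number exists and is at most $\hL_*$. Indeed, as long as the level $w_2$ has not been reached, \eqref{eq:fprime} gives $-dr\le f(r)\le f(1)-(d+1)(r-1)$, that is, $r\le\hL_*$.

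So $\mu$ is integrable. By \eqref{eq:R} and \eqref{eq:fprime} we have $W(\tau,y_*,u_*/\mu)\le w_2$ on $I$, and
\begin{equation}\label{eq:frozen}
f(\mu)-f(1)\le\begin{cases}(w_1-M)(1-\mu)&\text{on }S,\\(w_2-M)(1-\mu)&\text{on }I\setminus S.\end{cases}
\end{equation}
Where $W_*\ge w_3$, \eqref{eq:R} gives $w_3\le\mu^Mw_2$, so that $\mu\ge1+\xi$. It follows that $\int_I(\mu-1)\ge0$.

We restore the total time by means of F.~Riesz's rising sun construction. With $I=[\sigma_0,\sigma_1]$, set
\[Z(\tau):=\int_{\sigma_0}^\tau(\mu-1),\qquad G(\tau):=\min\Big\{\max_{[\sigma_0,\tau]}Z,\ Z(\sigma_1)\Big\}.\]
The function $G$ is absolutely continuous and nondecreasing. It equals $Z$ at the endpoints of $I$, and it is locally constant on the open set $\Omega:=\{G\ne Z\}$. Almost everywhere in $I\setminus\Omega$ we have $\mu-1=Z'=G'\ge0$. Therefore $S\subset\Omega$ up to a negligible set, and $\int_\Omega(\mu-1)=\int_I(Z-G)'=0$.

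Let $\widetilde\mu:=\mu$ on $\Omega$ and $\widetilde\mu:=1$ elsewhere. The associated change of time is $\varphi=\tau+Z-G$ on $I$. It is the identity outside $\Omega$, and $|\varphi-\tau|\le|I|\le\varepsilon_*$. From \eqref{eq:frozen} we get
\begin{equation}\label{eq:gain}
\int_\Omega\big(f(\mu)-f(1)\big)\,d\tau\le-(w_2-w_1)\int_S(1-\mu)\,d\tau\le-\frac{w\xi^2|I|}{8}.
\end{equation}
Let $L:=\hL(\tau,y_*,u_*/\mu)$ and $X:=\int_\Omega\mu L\,d\tau$. Since $\int_\Omega\mu=|\Omega|$, inequality \eqref{eq:gain} gives $X\le\ell(I)$, and \eqref{eq:R} gives $X\le w_2^M|I|$. We now use \eqref{eq:localmin}, (S$^\rho$), and Jensen's inequality for the probability measure $\widetilde\mu\,d\tau/|I|$ on $I$:
\[0\le\Delta(\widetilde\mu)\le-\frac{w\xi^2|I|}{8}+w_2\int_\Omega\mu\,\rho(L|I|)\,d\tau\le-\frac{w\xi^2|I|}{8}+w_2|I|\,\rho(X).\]
The claim follows because $w_2\le4^Mw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dini}]
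Decrease $\ell_0$ so that $\xi_0:=\sqrt{C_0\rho(\ell_0)}$ satisfies $(1+\xi_0)^{3M^2}\le\sqrt2$. In particular $\xi_0<1$. As in the John -- Str\"omberg approach to mean oscillation \cite{Stromberg}, we work with medians:
\[\med(J):=\min\big\{w\ge\underline w:\ |J\cap\{W_*\le w\}|\ge|J|/2\big\}.\]
If $\med(J)>\underline w$, then $W_*\ge\med(J)$ on at least half of $J$.

\medskip\noindent\emph{Step 1: comparable intervals.}
Let $\ell(I)\le\ell_0$, and let $J,J'\subset I$ be intervals of length at least $|I|/2$. If $\med(J')>\med(J)$, Lemma~\ref{lem:levels} applies with
\[w=\med(J),\qquad\xi=\min\big\{1,\,(\med(J')/\med(J))^{1/(3M)}-1\big\}.\]
It gives $\xi\le\xi_0<1$, so that $\med(J')=(1+\xi)^{3M}\med(J)$. Consequently
\begin{align}
\med(J')^M&\le\sqrt2\,\med(J)^M,\label{eq:med1}\\
\log\frac{\med(J')}{\med(J)}&\le3M\sqrt{C_0\,\rho\big(C_0\med(J)^M|I|\big)}.\label{eq:med2}
\end{align}
Both inequalities are trivial if $\med(J')\le\med(J)$.

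\medskip\noindent\emph{Step 2: a local bound.}
Let $\ell(I)\le\ell_0$ and let $I=J_0\supset J_1\supset\cdots$ be obtained by successive bisections. By \eqref{eq:med1}, $\med(J_i)^M|J_i|\le2^{-i/2}\med(I)^M|I|$. Summing \eqref{eq:med2}, we find that $\med(J_i)\le\Psi(\med(I))$ for all $i$, where
\[\Psi(w):=w\exp\Big(3M\sum_{i\ge0}\sqrt{C_0\,\rho\big(2^{-i/2}C_0w^M(T-t_0)\big)}\Big).\]
The function $\Psi$ is increasing, and it is finite by \eqref{eq:dini}. If the set $I\cap\{W_*>\Psi(\med(I))\}$ had a density point, the bisections that contain this point would eventually have a median larger than $\Psi(\med(I))$. Hence
\begin{equation}\label{eq:localbound}
W_*\le\Psi(\med(I))\quad\text{a.e. in }I .
\end{equation}

\medskip\noindent\emph{Step 3: propagation.}
We have $T-\delta\le\ell([t,T])\le B_1:=B+(d+1)(T-t_0)$. Fix an integer $N\ge2B_1/\ell_0$, and divide $[t,T]$ into consecutive intervals $I_1,\dots,I_N$ on which $\ell$ takes the same value. This value lies between $(T-\delta)/N$ and $\ell_0/2$.

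On the longest of these intervals the mean of $\hL_*$ is at most $B_1/(T-\delta)$. By \eqref{eq:fprime} and \eqref{eq:R},
\[-2d\le f(2)\le f(1)+M-2^{-M}W_*,\qquad\text{so that}\qquad W_*\le2^M(\L_*+2d+M).\]
Chebyshev's inequality then bounds the median of that interval, and \eqref{eq:localbound} bounds $W_*$ on it. Both bounds are independent of the pair.

Suppose now that $W_*\le w$ a.e. in some $I_j$, with $w\ge\underline w$. By \eqref{eq:R}, $|I_j|\ge(T-\delta)/(Nw^M)$. Let $I$ be the union of $I_j$ and an adjacent interval, so that $\ell(I)\le\ell_0$. We can pass from $I_j$ to $I$ through increasing intervals, at most doubling the length each time, in at most $1+\log_2\big(Nw^M(T-t_0)/(T-\delta)\big)$ steps. Then \eqref{eq:med1} bounds $\med(I)$, and \eqref{eq:localbound} bounds $W_*$ on $I$, in terms of $w$ and the data.

After $N-1$ such extensions we have a bound for $W_*$ on $[t,T]$ that is independent of the pair. Since $\alpha|u_*|\le\hL_*\le W_*^M$ and $|y_*'|\le\theta(1+K)|u_*|$, the proof is complete.
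\end{proof}

\section{Sharpness of the assumptions}\label{sect:sharp}
In this section $n=m=1$, $b\equiv1$, $\mathcal S=\R$, $\mathcal U=\,]0,+\infty[$ and $t_0=t=x=0$. The cost $g$ vanishes at one point and is $+\infty$ elsewhere, so the endpoint is fixed. The Lagrangians are written for $u\ge0$ and extended evenly.

\begin{theorem}[\textbf{Unbounded optimal controls}]\label{th:sharp}
In each of the following cases there is a continuous Lagrangian of the stated kind that is convex in $u\in\mathcal U$, satisfies the Basic Assumptions and (G), and has a globally optimal pair with an unbounded control.
\begin{enumerate}
\item The weight $\omega$ is not an Osgood weight, and $\L$ satisfies (S$_\omega$) with $\beta=0$.
\item The modulus $\rho$ satisfies $\rho(h)/h\to+\infty$ as $h\to0$, and $\L=F(u)+a(s,y)$, where $u^2\le F(u)\le2u^2+1$ and $a$ is bounded and has modulus $\rho$ in $s$.
\item The modulus $\rho$, normalized by $\rho(1)=1$, violates \eqref{eq:dini}, and $\L=a(s,y)u^2$, where $1\le a\le2$ and $a$ has modulus $\rho$ in $s$.
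\item $0<\sigma<1-\lambda<1$, and $\L=a(s)u-u^\lambda$, where $a\ge1$ is $\sigma$-H\"older.
\end{enumerate}
\end{theorem}

\begin{remark}
By Claim 1 and Proposition~\ref{prop:G}, Osgood's condition characterizes the weights for which (S$_\omega$) and (G) force bounded optimal controls among locally bounded Lagrangians. Claim 2 shows that $|s'-s|$ cannot be replaced with a weaker modulus in Theorem~\ref{th:main}, and that some radial regularity is needed in Theorem~\ref{th:dini}. Claims 3 and 4 show that \eqref{eq:dini} and the exponent $1-\lambda$ of Example~\ref{ex:R} are optimal. In Claims 2 and 3 we penalize the distance from a prescribed singular arc, an idea taken from \cite{GP,Gratwick}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
In each case we define $u_*$, set $y_*(s):=\int_0^su_*$ and prescribe the endpoint $y_*(T)$. In Claims 2--4 we take $T=1$, and (G) is immediate.

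\medskip\noindent1) Let $v$ solve $v'=v^2\omega(v/3)$, $v(0)=1$. It blows up at a finite time $T$. Set
\[\L(s,u):=u-\sqrt u+\frac{(u-v(s)^2)^+}{2v(s)},\qquad u_*:=v^2,\]
where the last term of $\L$ is $0$ for $s=T$. We have $\int_0^Tu_*\,ds=\int_1^\infty dv/\omega(v/3)<+\infty$. The convex function $u\mapsto\L(s,u)-u$ attains its minimum at $u_*(s)$, and $\int_0^Tu$ is the same for all admissible pairs. So $u_*$ is optimal.

We have $\E\ge q(2)\ge(\sqrt2-1)\sqrt u\ge\sqrt u/3$, which gives (G). The derivative $\partial_s\L$ vanishes where $v^2>u$. Where $v^2<u$ we have
\[|\partial_s\L|=\frac{u+v^2}{2}\,\omega(v/3)\le u\,\omega(\sqrt u/3).\]
Thus \eqref{eq:So} holds with $k=|u|$ and $\beta=0$.

\medskip
In Claims 2 and 3, $s_*$ denotes the inverse of $y_*$, extended by constants to a continuous function on $\R$. An admissible arc $y$ has $y'>0$ a.e. It therefore arises from $y_*$ as in Lemma~\ref{lem:rep}, with $\varphi=y^{-1}\circ y_*$. We must prove that $\Delta(\varphi')\ge0$.

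\medskip\noindent2) Let $F$ be the piecewise affine interpolation of $u^2$ at the nodes $0,1,2,4,\dots$. On $[2^j,2^{j+1}]$ we have $F(u)=3\cdot2^ju-e_j$, with $e_j:=2^{2j+1}$. By convexity, for $j\ge1$ and $\mu>0$,
\begin{equation}\label{eq:kink}
\mu F(2^j/\mu)-F(2^j)\ge-e\,(\mu-1)\qquad\text{for both }e=e_{j-1}\text{ and }e=e_j .
\end{equation}
Set $t_1:=1$. Given $t_j$, choose $\eta_j>0$ and then $0<t_{j+1}\le t_j/8$ so that
\[\frac{t_j}{2}\rho(\eta)\ge e_j\eta\ \text{ for }0\le\eta\le\eta_j,\qquad2\cdot4^{j+1}t_{j+1}\le\frac{t_j}{2}\rho(\eta_j).\]
Let $u_*:=2^j$ on $I_j:=[t_{j+1},t_j]$, and let $a(s,y):=\rho(|s-s_*(y)|)$. Note that $|I_j|\ge t_j/2$ and $G_j:=\int_0^{t_j}F(u_*)\le2\cdot4^jt_j\to0$. With $z:=\varphi-\tau$, define
\[X_j:=\int_0^{t_j}\big\{\varphi'F(u_*/\varphi')-F(u_*)+\rho(|z|)\big\}\,d\tau+e_{j-1}z(t_j).\]
Since $z(0)=z(1)=0$, we have $\int_0^1z'\rho(|z|)\,d\tau=0$, and hence $\Delta(\varphi')=X_1$.

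Let $z_j$ be the minimum of $z$ on $I_j$, attained at $\tau_j$. If $z_j\le\eta_j$, we use \eqref{eq:kink} with $e_j$ on $[t_{j+1},\tau_j]$ and with $e_{j-1}$ on $[\tau_j,t_j]$. This gives
\[X_j-X_{j+1}\ge-(e_j-e_{j-1})z_j+\frac{t_j}{2}\rho(z_j^+)\ge0 .\]
If $z_j>\eta_j$, we use \eqref{eq:kink} with $e_{j-1}$ on all of $I_j$, and get
\[X_j\ge-G_{j+1}+e_{j-1}z(t_{j+1})+\frac{t_j}{2}\rho(\eta_j)\ge0 .\]
By induction $X_1\ge\min\{0,X_j\}$ for every $j$. Since $X_j\ge-G_j-e_{j-1}t_j$, and the right-hand side tends to $0$, we conclude that $X_1\ge0$.

\medskip\noindent3) Let $\epsilon(\tau):=\frac19\sqrt{\rho(\tau^2)}$. By concavity $\tau/9\le\epsilon\le1/9$ on $[0,1]$. Set
\[H(\tau):=\exp\int_\tau^1\frac{\epsilon(r)}{r}\,dr,\qquad u_*:=\sqrt H,\qquad a(s,y):=1+\rho(|s-s_*(y)|).\]
Then $1\le H\le\tau^{-1/9}$, and $H(0+)=+\infty$ because \eqref{eq:dini} fails. Write $\varrho:=\rho(|\varphi-\tau|)\le1$ and $\xi:=\frac12\log(\varphi/\tau)$. We have
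\[\Delta(\varphi')=\int_0^1H\Big(\frac{1+\varrho}{\varphi'}-1\Big)\,d\tau,\qquad(2\tau H\xi)'=H\big\{2(1-\epsilon)\xi+\mathrm e^{-2\xi}\varphi'-1\big\}.\]
The inequality between arithmetic and geometric means gives
\begin{equation}\label{eq:calib}
H\Big(\frac{1+\varrho}{\varphi'}-1\Big)+(2\tau H\xi)'\ge2H\Big\{\sqrt{1+\varrho}\,\mathrm e^{-\xi}-1+\xi-\epsilon\xi\Big\}.
\end{equation}
The right-hand side is nonnegative. This is clear if $\xi\le0$. If $\xi\ge3\epsilon$, it follows from $\mathrm e^{-\xi}-1+\xi\ge\xi\min\{\xi,1\}/3$. If $0<\xi<3\epsilon$, then $\varphi-\tau\ge\tau\xi$, and the concavity of $\rho$ gives
\[\varrho\ge\frac{\xi}{3\epsilon}\rho(3\epsilon\tau)\ge\frac{\xi}{3\epsilon}\rho(\tau^2/3)\ge\frac{\xi}{9\epsilon}\rho(\tau^2)=9\epsilon\xi .\]
In this last case $(\sqrt{1+\varrho}-1)\,\mathrm e^{-\xi}\ge\varrho/9\ge\epsilon\xi$, as required.

The competitor has finite cost, so $C:=\int_0^1d\tau/\varphi'$ is finite. By the Cauchy -- Schwarz inequality, $\varphi(h)\ge h^2/C$. Integrating \eqref{eq:calib} on $[h,1]$, we obtain
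\[\int_h^1H\Big(\frac{1+\varrho}{\varphi'}-1\Big)\,d\tau\ge hH(h)\log\frac{\varphi(h)}{h}\ge hH(h)\log\frac hC .\]
The last term tends to $0$ with $h$. Hence $\Delta(\varphi')\ge0$.

\medskip\noindent4) Let $a(s):=1+\lambda s^\sigma$. The function $u\mapsto\L(s,u)-u$ attains its minimum at $u_*(s):=s^{-\sigma/(1-\lambda)}$, which is integrable. As in Claim 1, $u_*$ is optimal.
\end{proof}

\section{Lipschitz continuity of the value function}\label{sect:value}
We now take $b\equiv1$ and $\mathcal U=\mathcal S=\R^n$, and write $V(t,x)$ for the infimum of (P$_{t,x}$). Once the minimizers are equi-Lipschitz, the argument of \cite{DMF,BM} applies. It uses no further regularity in time.

\begin{corollary}[\textbf{Local Lipschitz continuity of $V$}]
Let $\L$ be real valued and bounded on bounded sets, and let $g$ be bounded from below. Suppose that (P$_{t,x}$) has a solution for all $(t,x)\in[t_0,T[\times\R^n$. For every choice of $\delta,x_*,\delta_*,B$, assume the hypotheses of Theorem~\ref{th:main} or those of Theorem~\ref{th:dini}. Then $V$ is locally Lipschitz on $[t_0,T[\times\R^n$.
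\end{corollary}
\begin{proof}
Consider initial data with $t\le\delta$ and $|x-x_*|\le\delta_*$. The segments that join $x$ to a fixed point where $g$ is finite give a uniform upper bound for $V$. Since $g$ is bounded from below, the integral costs of the minimizers are bounded by some $B\ge0$. By Theorem~\ref{th:main} or~\ref{th:dini}, all these minimizers satisfy $|y|\le K$ and $|y'|\le\nu$ for some $\nu$.

Take two such initial data with $0<h:=|t_1-t_2|+|x_1-x_2|\le T-\delta$, and let $y_2$ solve (P$_{t_2,x_2}$). Note that $t_2\le t_1+h\le T$. Move affinely from $(t_1,x_1)$ to $(t_1+h,y_2(t_1+h))$, at a speed of at most $2\nu+1$, and then follow $y_2$. The added piece lasts $h$, and the omitted piece of $y_2$ lasts at most $2h$. Therefore
\[V(t_1,x_1)\le V(t_2,x_2)+3h\sup\{|\L(s,y,u)|:\ |y|\le K,\ |u|\le2\nu+1\}.\]
The same inequality holds with the two points exchanged.
\end{proof}

\end{document}
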